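# Doubly Logarithmic Query Complexity of Correlated Equilibrium with an Expected-Utility Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The "Ellipsoid Against Hope" algorithm of Papadimitriou and Roughgarden [2008], made exact by Jiang and Leyton-Brown [2010], finds a correlated equilibrium of an $n$-player, $m$-action game using only an oracle for expected utilities. Its number of queries grows polynomially with the number of bits of precision. We determine, nearly tightly, how much dependence on precision is necessary. For real utilities in $[0,1]$, we give a randomized algorithm that finds an $\epsilon$-correlated equilibrium with $\mathrm{poly}(n,m)\cdot\log\log\frac1\epsilon$ expected queries. For integer utilities with a known bound, we find an exact rational equilibrium with $\mathrm{poly}(n,m)$ expected queries, however large the bound is. These are query bounds: the computation that selects the queries is not polynomial-time. Conversely, writing $\ell=\log\log\frac1\epsilon$, we show that every randomized algorithm needs $\Omega(\min\{\ell/\log\log\ell,\ 2^{\sqrt{n/5}}\})$ queries on games with real utilities. This holds with two actions per player, arbitrary linear queries, and outputs of any size. Thus exact equilibria of real-valued games require $2^{\Omega(\sqrt n)}$ queries. It also follows that no algorithm that accesses the game only through the oracle is strongly polynomial.

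## 1 Introduction

We study how much information about a finite game is needed to find one of its correlated equilibria (CE) [Aumann, 1974], either exactly or to very high precision. A CE is a solution of a linear program with one variable for each pure strategy profile. With many players this program is too large to write down, and so is the game. However, the standard compact representations, such as graphical, polymatrix, congestion and action-graph games, all allow one to compute a player's expected utility under independent randomization. It is therefore natural to design algorithms that use this operation as an oracle.

The Ellipsoid Against Hope algorithm [Papadimitriou & Roughgarden, 2008] showed that polynomially many such queries suffice. Stein, Parrilo and Ozdaglar [2010] observed that it can miss an exact CE, although a modification finds an $\epsilon$-CE in time polynomial in $\log\frac1\epsilon$. Jiang and Leyton-Brown [2010] obtained exactness with a separation oracle that returns pure strategy profiles. For $N$ incentive constraints and integer utilities of size at most $u$, their algorithm takes $O(N^6\log u)$ iterations. The method has since been extended to polyhedral and convex games [Farina & Pipis, 2024; Daskalakis *et al.*, 2025].

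### 1.1 The role of numerical precision

All of these bounds grow at least linearly with the number of bits of precision. Faster cutting-plane methods do not change this, since convex feasibility with a general separation oracle needs $\Omega(N\log\frac1\epsilon)$ calls [Nemirovski & Yudin, 1983]. Exact methods for linear programs in the oracle model similarly depend on the logarithm of a condition number [Dadush *et al.*, 2022].

For some other exponentially large linear programs, the dependence on precision disappears. Submodular function minimization, for example, has a strongly polynomial algorithm in its oracle model [Grötschel *et al.*, 1988; see also Frank & Tardos, 1987]. One might expect the same for CE. Every game with real utilities has an exact CE supported on $N+1$ profiles, and such a CE can be verified with polynomially many queries.

The known hardness results do not address this question. Babichenko and Barman [2015] and Hart and Nisan [2018] proved exponential lower bounds for algorithms that query only *pure* profiles. Other results concern much larger strategy spaces [Anagnostides *et al.*, 2026]. We know of no earlier lower bound superpolynomial in the numbers of players and actions for the expected-utility oracle, and of no upper bound polynomial in those numbers and sublinear in the number of bits.

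### 1.2 Our results

We show that the right dependence is on the *logarithm* of the number of bits. Let $n$ be the number of players and $m$ the largest number of actions.

- **Upper bound (Theorem 4.5).** For real utilities in $[0,1]$, a zero-error randomized algorithm finds an $\epsilon$-CE with $\mathrm{poly}(n,m)\cdot\log\log\frac1\epsilon$ expected queries. It needs no genericity or conditioning assumption.
- **Exact equilibria (Corollary 4.6).** For integer utilities in a known range $[0,u]$, an exact rational CE can be found with $\mathrm{poly}(n,m)$ expected queries of polynomial bit length. This bound on the number of queries does not involve $u$.
- **Lower bound (Theorem 5.4 and Corollary 5.5).** For real utilities and $\ell=\log\log\frac1\epsilon$, every randomized algorithm needs $\Omega(\min\{\ell/\log\log\ell,\ 2^{\sqrt{n/5}}\})$ queries. The algorithm may query any linear function of the utilities and may output any distribution.
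- **No strongly polynomial oracle algorithm (Corollary 5.6).** Suppose an oracle algorithm finds exact CE using a number of arithmetic operations that is bounded independently of the utilities. Then it makes $2^{\Omega(\sqrt n)}$ queries, even on integer games.

These results have two limitations. First, our upper bounds count queries. Our separation oracle runs in polynomial time, but we choose the points at which to call it by exhaustive computation. Second, our lower bounds concern oracle access. The hard games have extremely long numbers, and we do not rule out strongly polynomial algorithms that inspect a particular compact representation.

The upper bound rests on a new separation oracle. Jiang and Leyton-Brown's oracle cuts off one dual vector. Ours cuts off every dual vector that agrees with a given one in the leading $\mathrm{poly}(n,m)$ significant bits of each coordinate, whatever the utilities are. Only the exponents of the coordinates then have a range that depends on $\epsilon$, and an exponent has about $\log\log\frac1\epsilon$ bits. We search the resulting grid with centerpoint cuts, in the manner of Basu and Oertel [2017] and of Chen, Li and Yannakakis's [2024] query-efficient algorithm for contraction maps.

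The lower bound views a dual vector as a flow on the hypercube of profiles, following Hart and Nisan [2018]. Expected-utility queries can locate the largest flow in a region, which is why earlier hard instances are easy in our model. We build a recursive instance in which each level doubles the number of queries needed and roughly squares the number of bits. Widely separated magnitudes were used for a related purpose by Allamigeon *et al.* [2018], who showed that log-barrier interior point methods are not strongly polynomial.

Section 2 fixes notation, and Section 3 recalls what we need from the Ellipsoid Against Hope algorithm. Section 4 gives our algorithm, Section 5 gives the lower bound, and Section 6 concludes.

## 2 Preliminaries

Player $p$ has action set $S_p$, with $2\le|S_p|\le m$. Let $S=\prod_pS_p$ and $M=|S|$. The utility of $p$ at profile $s$ is $u^p_s$. Unless stated otherwise, utilities are real numbers in $[0,1]$ and $0<\epsilon\le1/4$. Logarithms are to base 2.

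Let $U$ be the matrix with a row for each triple $(p,i,j)$, where $i\ne j$ are actions of $p$, and a column $U_s$ for each profile $s$. The entry in row $(p,i,j)$ of $U_s$ is $u^p_s-u^p_{js_{-p}}$ if $s_p=i$, and is zero otherwise. There are $N=\sum_p|S_p|(|S_p|-1)$ rows, so $n,m\le N$.

**Definition 2.1.** *A distribution $x$ on $S$ is an* $\epsilon$-CE *if $Ux\ge-\epsilon\mathbf 1$. It is an* exact CE *if $Ux\ge0$.*

A *product distribution* has the form $x_s=\prod_px^p_{s_p}$. An *expected-utility query* names a player $p$ and a product distribution $x$, and returns $\sum_sx_su^p_s$ exactly. For such an $x$, entry $(p,i,j)$ of $Ux$ is $x^p_i(v^p_i-v^p_j)$, where $v^p_i$ is the expected utility of action $i$ against the other players' strategies. Thus $Ux$ can be computed with at most $nm$ queries. We call this an *evaluation*.

A *linear query* returns the value of an arbitrary real linear function of the numbers $u^p_s$. Expected-utility queries are a special case. Algorithms may be adaptive and randomized, and in the lower bound their decisions may be arbitrary Borel functions of earlier answers.

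For positive vectors $y,c$ and $\kappa\ge1$, we say that $y$ is *$\kappa$-close* to $c$ if $c/\kappa\le y\le\kappa c$ in every coordinate.

## 3 The Ellipsoid Against Hope Algorithm

The algorithm is a constructive form of the existence proof of Hart and Schmeidler [1989]. It applies the ellipsoid method to the dual program

$$U^Ty\le-\mathbf 1,\qquad y\ge0,\tag{D}$$

which is always infeasible. The reason is the following identity, which we need only for positive $y$. Regard the numbers $y_{pij}$ as the transition rates of a Markov chain on $S_p$. Let $x^p(y)$ be its unique stationary distribution, and let $x(y)$ be the product of these distributions. Note that $x(y)$ has full support and does not depend on the utilities.

**Lemma 3.1** ([Papadimitriou & Roughgarden, 2008]). *For every $y>0$, $\ \sum_sx_s(y)\,U_s^Ty=0$.*

Indeed, the coefficient of $v^p_i$ in this sum is $x^p_i\sum_jy_{pij}-\sum_jx^p_jy_{pji}$, which vanishes by stationarity.

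Say that a set $T$ of profiles *excludes* $y$ if $U_s^Ty\ge0$ for some $s\in T$. Jiang and Leyton-Brown [2010] apply the method of conditional probabilities to $x(y)$ to find a profile that excludes $y$. They collect such profiles until the collection supports a CE. We use the following stopping condition.

**Lemma 3.2.** *Let $0<\tau\le\epsilon/N$. If $T$ excludes every $y\in[\tau,1]^N$, then some $\epsilon$-CE is supported on $T$.*

*Proof.* Otherwise the minimax theorem gives a probability vector $y$ with $U_s^Ty<-\epsilon$ for all $s\in T$. Raise every coordinate of $y$ that is below $\tau$ to $\tau$. This changes each $U_s^Ty$ by at most $N\tau\le\epsilon$, so the new vector is not excluded. □

We also need the fact that stationary distributions are stable under small *relative* errors in the rates; see O'Cinneide [1993].

**Lemma 3.3.** *If $y$ is $\kappa$-close to $c$, then $x(y)$ is $\kappa^{2nm}$-close to $x(c)$.*

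*Proof.* By the Markov chain tree theorem [Anantharam & Tsoucas, 1989], $x^p_i(y)$ is proportional to the sum, over spanning trees directed toward $i$, of the product of the tree's $|S_p|-1$ rates. This sum and the normalizing constant each change by a factor of at most $\kappa^m$. Multiply over the players. □

## 4 Our Algorithm

Our algorithm departs from that of Jiang and Leyton-Brown in two ways.

1. The separation oracle excludes a whole multiplicative neighborhood of the dual vector. The size of this neighborhood depends only on $n$ and $m$.
2. Progress is measured by counting floating-point vectors instead of by volume.

Throughout this section, let

$$A=(4nmN)^n,\qquad C=(1+A)^N,\qquad \delta=\frac1{8nmMC}.$$

Then $\log\frac1\delta=O(nN\log N)$.

### 4.1 The Robust Separation Oracle

We first show how to find a profile that makes a relatively large contribution to an expectation. The contributions may cancel, so we reweight them at random, as in polynomial identity testing [Schwartz, 1980].

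**Lemma 4.1.** *Given a full-support product distribution $x$ and any $y\in\mathbb R^N$, one can use $nm$ evaluations to find a profile $t$, and its column $U_t$, such that with probability at least $1-\frac1{2N}$,*

$$x_t|U_t^Ty|\ge\frac1A\max_sx_s|U_s^Ty|.$$

*Proof.* Let $f(s)=x_sU_s^Ty$. If $f$ is identically zero then any $t$ works, so assume it is not. Draw independent numbers $r^p_i$ uniformly from $\{1,\dots,R\}$, where $R=2nN$. Put $f_0=f$ and

$$f_p(s_{p+1},\dots,s_n)=\sum_{i\in S_p}r^p_i\,f_{p-1}(i,s_{p+1},\dots,s_n).$$

Condition on $r^1,\dots,r^{p-1}$, and suppose $|f_{p-1}|$ attains its maximum $\alpha>0$ at $(i^*,s^*)$. Fix all $r^p_i$ with $i\ne i^*$. As $r^p_{i^*}$ varies, $f_p(s^*)$ takes $R$ values spaced $\alpha$ apart, and at most one of them lies in $(-\alpha/2,\alpha/2)$. By a union bound, with probability at least $1-n/R$ we have $|f_n|\ge2^{-n}\max|f|$.

Let $\rho$ be the product distribution with $\rho^p$ proportional to $r^p$. In the event above,

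$$|E_{s\sim\rho}f(s)|\ge\frac{|f_n|}{(mR)^n}\ge\frac{\max|f|}{A}.$$

Now fix the players' actions in order, each time maximizing the absolute value of the conditional expectation. This value never decreases, so the final profile $t$ is as required.

Each conditional expectation has the form $\sum_s\rho'_sx_sU_s^Ty$ for a product distribution $\rho'$. It is a known multiple of $y^TUx'$, where $x'$ is the product distribution proportional to $\rho'_sx_s$, and so it costs one evaluation. The evaluations made for the last player include $U_t$. □

Next we find $N$ profiles that serve for all $y$ simultaneously. They form a weak barycentric spanner in the sense of Awerbuch and Kleinberg [2008].

**Lemma 4.2.** *Given a full-support product distribution $x$, one can use $nmN$ evaluations to find profiles $t_1,\dots,t_N$ such that, with probability at least $1/2$,*

$$\max_sx_s|U_s^Ty|\le C\max_ix_{t_i}|U_{t_i}^Ty|\qquad\text{for all }y\in\mathbb R^N.\tag{1}$$

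*Proof.* Start with $H_0=\mathbb R^N$. For $i=1,\dots,N$, choose a nonzero $y_i\in H_{i-1}$ and obtain $t_i$ by applying Lemma 4.1 to $y_i$. If $U_{t_i}^Ty_i\ne0$, let $H_i=\{y\in H_{i-1}:U_{t_i}^Ty=0\}$. Otherwise let $H_i$ be the intersection of $H_{i-1}$ with a coordinate hyperplane that misses $y_i$. In both cases $H_{i-1}=\mathbb Ry_i\oplus H_i$. With probability at least $1/2$ all $N$ applications succeed, and we assume that they do.

Define the seminorms $\|y\|=\max_sx_s|U_s^Ty|$ and $[y]=\max_ix_{t_i}|U_{t_i}^Ty|$, so that $[y]\le\|y\|$. We show by downward induction on $i$ that

$$\|y\|\le\big((1+A)^{N-i}-1\big)[y]\qquad\text{for all }y\in H_i.$$

This is trivial for $H_N=\{0\}$. For $y\in H_{i-1}$, write $y=\alpha y_i+y'$ with $y'\in H_i$. Lemma 4.1 gives $\|\alpha y_i\|\le Ax_{t_i}|U_{t_i}^T\alpha y_i|$. The number $U_{t_i}^T\alpha y_i$ is either zero or equal to $U_{t_i}^Ty$. Hence $\|\alpha y_i\|\le A[y]$, and so $[y']\le(1+A)[y]$. By the induction hypothesis,

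$$\|y\|\le A[y]+\big((1+A)^{N-i}-1\big)(1+A)[y]=\big((1+A)^{N-i+1}-1\big)[y].$$

The case $i=0$ gives (1). □

The next lemma replaces a product distribution by a few pure profiles. The argument is that of Koller and Megiddo [1994].

**Lemma 4.3.** *Given a product distribution $x$, one can use $O(nmN)$ evaluations to find at most $N+1$ profiles whose columns contain $Ux$ in their convex hull.*

*Proof.* Maintain at most $N+1$ product distributions, each obtained from $x$ by fixing the actions of the first $p$ players, whose images under $U$ contain $Ux$ in their convex hull. Each is a mixture of its at most $m$ extensions that also fix player $p+1$. Evaluate all the extensions, and use Carathéodory's theorem to keep at most $N+1$ of them. When $p=n$, the distributions are pure profiles. □

---

**Algorithm 1** (Robust Separation Oracle). Given $c>0$, computes a set of pure strategy profiles.

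1. Set $x=x(c)$, and find $t_1,\dots,t_N$ by Lemma 4.2.
2. For each $i\le N$ and each player $p$, condition $x$ on the event that $p$ is the first player whose action differs from her action in $t_i$. The result is a product distribution. Apply Lemma 4.3 to it.
3. Output $t_1,\dots,t_N$ and all profiles found in Step 2.

---

**Lemma 4.4.** *Algorithm 1 makes $O(n^3m^2N^2)$ expected-utility queries. With probability at least $1/2$, its output excludes every $y$ that is $(1+\delta)^2$-close to $c$.*

*Proof.* The cost is dominated by the $nN$ applications of Lemma 4.3, which gives the query bound.

Assume that (1) holds, and let $y$ be $(1+\delta)^2$-close to $c$. By Lemma 3.3, $x_s(y)/x_s$ lies between $e^{-4nm\delta}$ and $e^{4nm\delta}$. Therefore

$$|x_s(y)-x_s|\le8nm\delta\,x_s=\frac{x_s}{MC}.$$

Let $t$ be the profile among the $t_i$ that maximizes $x_t|U_t^Ty|$. By Lemma 3.1 and (1),

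$$\sum_sx_sU_s^Ty=\sum_s\big(x_s-x_s(y)\big)U_s^Ty\ \ge\ -\frac1C\max_sx_s|U_s^Ty|\ \ge\ -x_t|U_t^Ty|.$$

If $U_t^Ty\ge0$, then $t$ excludes $y$. Otherwise the inequality says that $\sum_{s\ne t}x_sU_s^Ty\ge0$. The $n$ events used for $t$ in Step 2 partition $S\setminus\{t\}$, so one of the conditional distributions $x'$ satisfies $y^TUx'\ge0$. The vector $Ux'$ is a convex combination of columns of output profiles, and hence one of those profiles excludes $y$. □

For rational inputs, Algorithm 1 runs in polynomial time. Besides making queries, it only solves linear systems and explicit linear programs of polynomial size.

### 4.2 Searching over Floating-Point Dual Vectors

Let $J=\lceil\log(N/\epsilon)\rceil$, and define the grid

$$\Gamma=\big\{(1+a\delta)2^{-j}:\ a\in\{0,\dots,1/\delta\},\ j\in\{1,\dots,J\}\big\}^N.$$

It lies in the box $[2^{-J},1]^N$, and every point of that box is $(1+\delta)$-close to a point of $\Gamma$.

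For a set $T$ of profiles, let $Y(T)$ be the set of positive vectors that $T$ does not exclude. Let $Y^+(T)$ be the set of positive vectors that are $(1+\delta)$-close to some point of $Y(T)$. Both sets are convex: the first is defined by linear inequalities, and closeness is a system of linear inequalities in the pair of vectors.

A *centerpoint* of a finite nonempty set $\Lambda\subset\mathbb R^N$ is a point that lies in the convex hull of every subset of $\Lambda$ with more than $\frac N{N+1}|\Lambda|$ elements. Any $N+1$ such subsets have a common element, so a centerpoint exists by Helly's theorem.

---

**Algorithm 2.** Computes an $\epsilon$-CE using an expected-utility oracle.

1. Set $T=\emptyset$.
2. While $\Lambda=\Gamma\cap Y^+(T)$ is nonempty:

   (a) find a centerpoint $c^\circ$ of $\Lambda$, and a point $c\in\Gamma$ that is $(1+\delta)$-close to $c^\circ$;

   (b) run Algorithm 1 on $c$, and add its output to $T$.
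3. Output a distribution $x$ on $T$ that maximizes the smallest entry of $Ux$ and has support size at most $N+1$.

---

**Theorem 4.5.** *For every game with real utilities in $[0,1]$, Algorithm 2 halts with probability one and outputs an $\epsilon$-CE with support size at most $N+1$. Its expected number of expected-utility queries is*

$$O\Big(n^3m^2N^4\big(nN\log N+\log\log\tfrac1\epsilon\big)\Big).$$

*Every query is rational, with bit length polynomial in $n$, $m$ and $\log\frac1\epsilon$.*

*Proof.* We first check correctness. When the loop ends, $Y(T)$ misses $[2^{-J},1]^N$, since a point in both would be close to a point of $\Gamma$. By Lemma 3.2, $T$ supports an $\epsilon$-CE. Step 3 finds one, and the support bound can be met by Carathéodory's theorem. The columns of all profiles in $T$ are known, so only Step 2b makes queries.

Next we count iterations. Suppose a call to Algorithm 1 succeeds, and let $T'$ be the enlarged set. Every vector that is $(1+\delta)$-close to $c^\circ$ is $(1+\delta)^2$-close to $c$, and so it is excluded by $T'$. Thus $c^\circ\notin Y^+(T')$. Since $Y^+(T')$ is convex, it contains at most $\frac N{N+1}|\Lambda|$ points of $\Lambda$.

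The set $\Lambda$ never grows, and each call succeeds with conditional probability at least $1/2$. The expected number of iterations is therefore at most

$$2(N+1)\ln|\Gamma|+2=O\big(N^2(\log\tfrac1\delta+\log J)\big)=O\big(N^2(nN\log N+\log\log\tfrac1\epsilon)\big).$$

Multiplying by the bound of Lemma 4.4 gives the query count.

Finally, every query is obtained from some $x(c)$ with $c\in\Gamma$ by reweighting with small integers, conditioning, and fixing actions. This gives the bound on bit length. □

**Corollary 4.6.** *Suppose the utilities are integers in $[0,u]$, where $u\ge2$ is given. A zero-error randomized algorithm finds an exact rational CE with support size at most $N+1$ using $O(n^4m^2N^5\log N)$ expected-utility queries in expectation. Each query has bit length polynomial in $n$, $m$ and $\log u$.*

*Proof.* Suppose first that $\log u\le M$. Divide the utilities by $u$ and run Algorithm 2 with $\epsilon=((N+1)u)^{-(N+2)}$. In the original units, Step 3 solves a linear program whose optimal value is at least $-\epsilon u$. In standard form this program has $N+1$ equations, with integer coefficients of magnitude at most $u$. By Cramer's rule, its optimal value is a rational number with denominator at most $(N+1)!\,u^{N+1}<1/(\epsilon u)$. The value is therefore nonnegative, and a basic optimal solution is an exact rational CE. Moreover,

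$$\log\log\tfrac1\epsilon=O(\log N+\log\log u)=O(\log N+n\log m),$$

which gives the stated query bound.

Suppose instead that $\log u>M$. Number each player's actions from zero, put $M_p=\prod_{p'<p}|S_{p'}|$, and take $x^p_i$ proportional to $(u+1)^{iM_p}$. Up to a known factor, a player's expected utility under $x$ is the integer whose digits in base $u+1$ are her $M$ utilities. So $n$ queries reveal the whole game, and we solve its linear program. The probabilities in these queries have $O(M\log u)=O(\log^2u)$ bits. □

## 5 Our Lower Bound

In this section every player has actions $\pm1$. Profiles are the vertices of a hypercube with edge set $E$, and $e(s,p)$ denotes the edge at $s$ along which $p$ changes her action. A vector $g\in[-1,1]^E$ defines the game

$$u^p_s=\tfrac12\big(1+s_p\,g_{e(s,p)}\big).\tag{2}$$

A linear query to this game is equivalent to a query for $\alpha^Tg$ with $\alpha\in\mathbb R^E$. A dual vector has one entry $y_{p,b}$ for each player $p$ and action $b$, and

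$$U_s^Ty=\sum_py_{p,s_p}\,s_p\,g_{e(s,p)}.\tag{3}$$

We first specify only the signs and orders of magnitude of $g$, and prove a lower bound against queries that return a single dominant term. We then add noise so that linear queries reveal little more.

### 5.1 Patterns and Peak Queries

Call the vertices and edges of the hypercube its *items*. A *pattern* of range $B$ consists of:

- a *sign* $\sigma(e)\in\{\pm1\}$ for each edge;
- an integer *height* $h(\iota)\in[-B,0]$ for each item;
- an integer *rate* $\eta(p,b)\in[-B,0]$ for each player and action;
- a vertex $t$, called the *sink*.

The heights of edges will be the exponents of $g$, and the rates will be the exponents of a dual vector. Let $\varphi(s,p)=\eta(p,s_p)+h(e(s,p))$. Player $p$ is *happy* at $s$ if $s_p=\sigma(e(s,p))$, and *unhappy* otherwise. The pattern is *valid* if the following hold.

- **(V1)** At every $s\ne t$ there is an unhappy player $p$ such that $\varphi(s,p)>h(s)$, and $\varphi(s,p)>\varphi(s,p')$ for every happy player $p'$.
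- **(V2)** $\varphi(t,p)<h(t)$ for every player $p$.

A *peak query* specifies an offset $\omega(\iota)\in\mathbb R\cup\{-\infty\}$ for each item, not all $-\infty$, and an order for breaking ties. Its *winner* is the item that maximizes $\omega(\iota)+h(\iota)$. The answer consists of the winner, its height and, if it is an edge, its sign. The query *hits* if the winner is the sink.

Fix $k\ge1$. We define a distribution $\mathcal P_d$ on patterns with $kd$ players and range $B_d$. The pattern $\mathcal P_0$ is a single vertex of height zero, and $B_0=0$.

For $d\ge1$, the idea is to make $2^k$ copies of one smaller pattern and to replace one copy by a second, independent pattern. The replacement lies below the copy that it replaces, so peak queries do not notice it. Its location is revealed only at the sink of the first pattern.

Formally, draw $P=(\sigma,h,\eta,t)$ and $P'=(\sigma',h',\eta',t')$ from $\mathcal P_{d-1}$, and draw $z$ uniformly from $\{\pm1\}^k$, all independently. Write

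$$B=B_{d-1},\qquad n'=k(d-1),\qquad\lambda=B+1,\qquad B_d=(n'+2)\lambda B+2.$$

A new profile is a pair $(a,s)$, where $a$ lists the actions of $k$ *outer* players and $s$ those of $n'$ *inner* players. Each new item has a *base*, which is an item of the smaller cube. The vertex $(a,s)$ and the outer edges at it have base $s$. The inner edge $(a,e)$ has base $e$.

First define the *decoy* heights and signs. An edge with base $\iota$ has decoy height $\lambda h(\iota)$, and the vertex $(a,s)$ has decoy height $\lambda h(s)-1$. The inner edge $(a,e)$ has decoy sign $\sigma(e)$, and every outer edge has decoy sign $+1$. These values depend only on $P$.

The new pattern $(\sigma^*,h^*,\eta^*,t^*)$ uses the decoy values, with two exceptions.

1. The edges of outer player $j$ that have base $t$ get sign $z_j$.
2. The vertices $(z,s)$ and inner edges $(z,e)$ form the *hidden slice*. There we use the signs $\sigma'$ and the heights
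$$h^*(z,s)=h'(s)+c(s),\qquad h^*\big(z,e(s,p)\big)=h'\big(e(s,p)\big)+c(s)-\lambda\eta(p,s_p),$$
where $c(s)=\lambda\sum_p\eta(p,s_p)-\lambda B-1$. The second expression does not depend on $s_p$, so it is well defined on edges.

Inner players have rates $\eta^*=\lambda\eta+\eta'$. Outer player $j$ has rates $\eta^*(j,-z_j)=0$ and $\eta^*(j,z_j)=-B_d$. The sink is $t^*=(z,t')$.

All decoy heights lie in $[-\lambda B-1,0]$, and all heights in the hidden slice lie in $[-B_d+1,-\lambda B-1]$. In particular, *no item is higher than its decoy height*.

**Lemma 5.1.** *Every pattern drawn from $\mathcal P_d$ is valid and has range $B_d$. Moreover, $B_d\le(2kd+4)^{2^d}$.*

*Proof.* The heights lie in $[-B_d,0]$ as just noted, and the rates do too. With $n=kd$, the recurrence gives $(n+2)(B_i+2)\le\big((n+2)(B_{i-1}+2)\big)^2$ for $1\le i\le d$, which implies the bound on $B_d$.

We prove validity by induction, the case $d=0$ being vacuous. Write $\varphi^*(p)$ for the new value of $\varphi$ at the vertex $(a,s)$ under consideration.

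Suppose $a\ne z$. An inner player $p$ has $\lambda\varphi(s,p)-B\le\varphi^*(p)\le\lambda\varphi(s,p)$. Since $\lambda=B+1$, any strict inequality $\varphi(s,p)>\xi$ with $\xi$ an integer implies $\varphi^*(p)>\lambda\xi$. An outer player $j$ has $\varphi^*(j)\le\lambda h(s)$.

- If $s\ne t$, take the player $p$ supplied by (V1) for $P$. Then $\varphi^*(p)$ exceeds $\lambda h(s)$, and it exceeds $\lambda\varphi(s,p')$ for every happy inner player $p'$. This gives (V1).
- If $s=t$, take an outer player $j$ with $a_j\ne z_j$. She is unhappy, and $\varphi^*(j)=\lambda h(t)>h^*(a,t)$. Inner players have smaller values by (V2) for $P$. Happy outer players have value $\lambda h(t)-B_d$. Again (V1) holds.

Now suppose $a=z$. An inner player has $\varphi^*(p)=\varphi'(s,p)+c(s)$, and $h^*(z,s)=h'(s)+c(s)$. So the comparisons among these values are those of $P'$. An outer player has $\varphi^*(j)\le-B_d<h^*(z,s)$. Hence (V1) holds for $s\ne t'$, and (V2) holds at $t^*$. □

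**Lemma 5.2.** *A randomized algorithm that makes fewer than $2^d$ peak queries to a pattern drawn from $\mathcal P_d$ hits with probability at most $\pi_d=d\,2^{d-1-k}$.*

*Proof.* For $d=0$ there are no queries. Let $d\ge1$ and $r=2^{d-1}$. We may assume that the algorithm makes exactly $2r-1$ queries.

Consider the *decoy run*, in which the first $r$ queries are answered from the decoy heights and signs. Each of them can be answered with one peak query to $P$. Indeed, among the items with a given base, the best one for the query can be identified without knowing $P$. Give the base that item's offset, less 1 if the item is a vertex, divided by $\lambda$. Order the bases as their best items are ordered. The winner in $P$ is then the base of the decoy winner.

Let $G$ be the event that none of the first $r-1$ decoy winners has base $t$, and none of the first $r$ lies in the hidden slice. By induction, the first condition fails with probability at most $\pi_{d-1}$. The decoy run is independent of $z$, so the second fails with probability at most $r2^{-k}$.

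On $G$, the true run has the same first $r$ winners and the same first $r-1$ answers as the decoy run. To see this, proceed one query at a time. The decoy winner keeps its height, and no other item gains height, so it is also the true winner. Its sign can differ only if its base is $t$. Thus on $G$ none of the first $r$ queries hits, and their true answers can be computed from $P$ and $z$.

Now consider the following algorithm for $P'$. It samples $P$, $z$ and the coins of the given algorithm, and stops if $G$ fails. Otherwise it computes the first $r$ answers itself. It answers each of the remaining $r-1$ queries with at most one peak query to $P'$. This is possible because heights in the hidden slice are known shifts of $h'$, and all other heights and signs are known. A hit on $t^*$ gives a hit on $t'$, which by induction has probability at most $\pi_{d-1}$.

The total probability of a hit is at most $2\pi_{d-1}+2^{d-1-k}=\pi_d$. □

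### 5.2 From Patterns to Games

Fix $d\ge1$, and set $k=5d$ and $n=5d^2$, so that $\pi_d\le1/32$. Define

$$\theta=2^{-2d-6},\quad K=2^{3n+7},\quad L=\frac{2n+5}{\theta},\quad W=6nK^L,\quad\epsilon_d=2^{-n-2}W^{-B_d}.$$

By Lemma 5.1, $\log\log\frac1{\epsilon_d}=O(2^d\log(d+1))$.

Draw a pattern from $\mathcal P_d$. Independently for each edge $e$, draw $Z_e$ uniformly from $[\frac12,1]$, and draw an integer $X_e\ge0$ with $\Pr[X_e=i]=\theta(1-\theta)^i$. Put

$$w_e=W^{h(e)}K^{X_e-L},\qquad g_e=\sigma(e)\,w_eZ_e.$$

Since $|E|\le4^n$, the probability that some $X_e$ exceeds $L$ is at most $4^ne^{-\theta L}\le1/32$. Let $\mathcal G_d$ be the distribution of the game (2), conditioned on $X_e\le L$ for all $e$. In these games,

$$3n\,W^{h(e)-1}\le|g_e|\le W^{h(e)}\le1.\tag{4}$$

Every sufficiently accurate equilibrium of such a game singles out the sink.

**Lemma 5.3.** *If $x$ is an $\epsilon_d$-CE of a game drawn from $\mathcal G_d$, then the sink $t$ is the unique maximizer of $x_sW^{h(s)}$.*

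*Proof.* Let $y_{p,b}=W^{\eta(p,b)}$. For $s\ne t$, take the player $p$ from (V1). By (3) and (4),

$$U_s^Ty\le-3nW^{\varphi(s,p)-1}+nW^{\varphi(s,p)-1}\le-2nW^{h(s)}.$$

By (V2), $U_t^Ty\le nW^{h(t)}$. Let $\mu=\max_sx_sW^{h(s)}$, so that $\mu\ge2^{-n}W^{-B_d}=4\epsilon_d$. If some $s\ne t$ attains this maximum, then

$$y^TUx\le-2n\mu+n\mu\le-4n\epsilon_d.$$

But $y$ has $2n$ entries, all in $(0,1]$, so $y^TUx\ge-2n\epsilon_d$. This is a contradiction. □

**Theorem 5.4.** *Any randomized algorithm that makes at most $2^d-2$ linear queries to a game drawn from $\mathcal G_d$ outputs an $\epsilon_d$-CE with probability less than $1/8$. The output may be any distribution on profiles.*

*Proof.* Let $q=2^d-2$. We may assume that, on every sequence of answers, the algorithm makes exactly $q$ linearly independent queries and outputs a distribution $x$. Say that it *wins* if $t$ uniquely maximizes $x_sW^{h(s)}$. We show that, without the conditioning on $X_e\le L$, it wins with probability at most $3/32$. Lemma 5.3 then bounds its success probability on $\mathcal G_d$ by $3/31<1/8$.

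*An ideal run.* Fix the algorithm's coins, the pattern and all $X_e$. A vector $V\in\mathbb R^q$ determines a run as follows. At step $j$ the algorithm asks for $\alpha_j^Tg$. By Gaussian elimination, write

$$\alpha_j=\beta_j+\sum_{i<j}c_{ji}\beta_i,$$

where $\beta_j$ vanishes on the earlier pivots $e_1,\dots,e_{j-1}$. By linear independence, $\beta_j\ne0$. The new *pivot* $e_j$ is the edge that maximizes $|\beta_j(e)|w_e$, with ties broken in a fixed order. Set $r_j=\beta_j(e_j)\sigma(e_j)w_{e_j}V_j$, and give the answer $r_j+\sum_{i<j}c_{ji}r_i$. Note that $\beta_j$ and $e_j$ depend only on $V_1,\dots,V_{j-1}$.

The *true run* is the one with $r_j=\beta_j^Tg$ for all $j$. Equivalently,

$$V_j=Z_{e_j}+\sum_{e\notin\{e_1,\dots,e_j\}}\gamma_{je}Z_e,\qquad\text{where }\ \gamma_{je}=\frac{\beta_j(e)\sigma(e)w_e}{\beta_j(e_j)\sigma(e_j)w_{e_j}}.\tag{5}$$

The *ideal run* is the one with $V_j=Z_{e_j}$. Each pivot is new, so in the ideal run $V$ is uniform on $[\frac12,1]^q$.

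An algorithm that samples all $X_e$ and $Z_e$ for itself can simulate the ideal run with $q$ peak queries. At step $j$ it uses the offsets $\log_W(|\beta_j(e)|K^{X_e})$ on edges and $-\infty$ on vertices. It then makes one more query, with offsets $\log_Wx_s$ on vertices and $-\infty$ on edges. This last query hits whenever the ideal run wins. Since $q+1<2^d$, Lemma 5.2 shows that the ideal run wins with probability at most $1/32$.

*Pivots usually dominate.* Call step $j$ *close* if one of the coefficients in (5) has $|\gamma_{je}|>1/K$. We bound the probability of a close step in the ideal run by an argument in the style of the isolation lemma [Mulmuley *et al.*, 1987].

Fix an edge $e$, and fix all the randomness except $X_e$. Consider the auxiliary ideal run in which $e$ may not be chosen as a pivot, and which stops if some $\beta_j$ is supported on $e$ alone. This run does not depend on $X_e$, and the ideal run agrees with it until $e$ becomes a pivot. Let $\tau_j$ be the real value of $X_e$ at which $e$ would tie with the $j$th auxiliary pivot. We ignore steps with $\beta_j(e)=0$.

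If $e$ becomes a pivot at a close step $j$, then $\tau_j\le X_e<\tau_j+1$, so $X_e=\lceil\tau_j\rceil$. If $X_e>\lceil\tau_j\rceil$, then $e$ becomes a pivot by step $j$. For every integer $i$ we have $\Pr[X_e=i]\le2\theta\Pr[X_e>i]$. Summing over $j$ gives

$$\Pr[e\text{ is the pivot of a close step}]\le2\theta q\Pr[e\text{ is a pivot}].$$

Average over the remaining randomness and sum over $e$. There are $q$ pivots, so a close step occurs with probability at most $2\theta q^2\le1/32$.

Let $\rho=|E|/K$. Call $V$ *good* if it lies in $[\frac12+\rho,1-\rho]^q$ and its run has no close step. Since $4q\rho\le1/32$, the ideal $V$ is good with probability at least $1-2/32$.

*Comparing the two runs.* Again fix the coins, the pattern and all $X_e$. We claim that for every measurable set $\mathcal V$ of good vectors,

$$\Pr[\text{true }V\in\mathcal V]\ \ge\ 2^q\operatorname{vol}(\mathcal V)=\Pr[\text{ideal }V\in\mathcal V].\tag{6}$$

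By partitioning $\mathcal V$, we may assume that all its vectors have the same pivot sequence. Fix the values $Z_e\in[\frac12,1]$ of the other edges. Given $V\in\mathcal V$, solve (5) for $Z_{e_q},Z_{e_{q-1}},\dots,Z_{e_1}$, in that order. Inductively $|Z_{e_j}-V_j|\le\rho$, so every solved value lies in $[\frac12,1]$. With these values, the true run produces $V$.

The step that solves for $Z_{e_j}$ subtracts from the $j$th coordinate a measurable function of the other current coordinates, which are $V_1,\dots,V_{j-1},Z_{e_{j+1}},\dots,Z_{e_q}$. Such a map is injective, and it preserves volume by Fubini's theorem. Hence the solutions form a subset of $[\frac12,1]^q$ with the same volume as $\mathcal V$. This proves (6).

Apply (6) to the good vectors whose runs do not win, and average over the fixed randomness. The true run wins with probability at most $1/32+2/32=3/32$. □

### 5.3 Consequences for Exact Computation

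**Corollary 5.5.** *Let $n$ and $\ell=\log\log\frac1\epsilon$ be sufficiently large. Suppose an algorithm finds an $\epsilon$-CE with probability at least $1/2$ in every $n$-player, two-action game with real utilities in $[0,1]$. Then in the worst case it makes*

$$\Omega\Big(\min\Big\{\frac{\ell}{\log\log\ell},\ 2^{\sqrt{n/5}}\Big\}\Big)$$

*linear queries. In particular, finding an exact CE of such games requires $\Omega(2^{\sqrt{n/5}})$ linear queries.*

*Proof.* Take the largest $d$ with $5d^2\le n$ and $\epsilon_d\ge\epsilon$. Add $n-5d^2$ players to $\mathcal G_d$ who have zero utility and affect nobody. The marginal of an $\epsilon$-CE on the original players is an $\epsilon_d$-CE, so Theorem 5.4 shows that more than $2^d-2$ queries are needed. By the maximality of $d$, either $d+1>\sqrt{n/5}$ or $\ell=O(2^d\log(d+1))$. The second case gives $2^d=\Omega(\ell/\log\log\ell)$. □

With two actions per player, correlated and coarse correlated equilibria coincide, so the same bound holds for the latter.

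Finally, we return to integer utilities. An *arithmetic oracle algorithm* is given $n$ and the utility bound $u$, and accesses the game only through expected-utility queries. It handles numbers by addition, subtraction, multiplication, division and comparison, and it may toss fair coins. It outputs a list of profiles and probabilities. To be strongly polynomial in the sense of Grötschel *et al.* [1988], it must in particular take a number of steps that is polynomial in $n$ and $m$ alone.

**Corollary 5.6.** *Suppose an arithmetic oracle algorithm finds an exact CE with probability at least $1/2$ in every $n$-player, two-action game with integer utilities in $[0,u]$. If its number of steps is bounded by any function of $n$ alone, then it makes $2^{\Omega(\sqrt n)}$ queries in the worst case. In particular, no such algorithm is strongly polynomial.*

*Proof.* By padding as above, it suffices to take $n=5d^2$ and to rule out algorithms that make at most $2^d-2$ queries. For a positive integer $v$ and a real vector $g\in[-1,1]^E$, run the algorithm with $u=2v$ on the utilities $v(1+s_pg_{e(s,p)})$. Declare failure if it makes an illegal operation or exceeds its bound on steps or queries. By Theorem 5.4, it succeeds with probability less than $1/8$ when $g$ comes from $\mathcal G_d$.

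Fix the coins. The set $F$ of vectors $g$ on which the algorithm succeeds is a Boolean combination of polynomial inequalities, whose number and degrees are bounded in terms of $n$. So every axis-parallel line meets $F$ in at most $I$ intervals, where $I$ does not depend on $v$.

Round the coordinates of $g$ to the nearest multiples of $1/v$, one at a time. Given the pattern and the $X_e$, these coordinates are independent and uniform on intervals of length at least $\zeta=W^{-B_d}K^{-L}/2$. A rounding changes membership in $F$ only if the coordinate is within $1/v$ of one of at most $2I$ endpoints. This has probability at most $4I/(v\zeta)$.

Hence, for large $v$, the algorithm succeeds on the rounded game with probability less than $1/4$. The rounded game has integer utilities in $[0,u]$, which contradicts the assumption. □

There is no conflict with Corollary 4.6. The algorithm there has a query bound independent of $u$, but its number of arithmetic steps grows with $u$.

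## 6 Conclusion

We have shown that, with an expected-utility oracle, the query cost of precision in computing correlated equilibria is doubly logarithmic. This is exponentially smaller than the dependence in the Ellipsoid Against Hope algorithm and its exact variant. For integer games it leads to a polynomial query bound that does not involve the size of the utilities. For real games the dependence cannot be removed, and oracle access to expected utilities is not enough for a strongly polynomial algorithm.

Several questions are not settled here. Our search over the grid is exhaustive, although it uses nothing about games beyond Lemma 4.4, so a faster search could be substituted for it. The oracle of Lemma 4.4 is randomized, unlike Jiang and Leyton-Brown's, and we do not know whether deterministic algorithms can achieve the same dependence on $\epsilon$. For exact equilibria of real-valued two-action games, a gap remains between $2^{\Omega(\sqrt n)}$ queries and the trivial bound of $n2^n$.
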